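# The limits of constraint relaxation for separable convex resource allocation with nested bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm DCA of Wu, Nip, and He allocates $B$ units of a resource to $n$ activities under nested bounds by solving a sequence of relaxations. In the worst case these relaxations have $\Theta(n^2)$ variables in total. We determine, up to constant factors, how far this total can be reduced by any algorithm that sees the costs only through optimal solutions of relaxations. If each relaxation keeps at most one nested constraint, the answer is $\Theta(n\min\{n,\sqrt{n\log(1+B^2/n)}\})$. If it may keep a fixed number $m\ge2$ of them, the answer is $\Theta(n\min\{n,\log B\})$. The lower bounds are proved on explicit instances. The first upper bound is attained by a modification of DCA, whose recursion depth bound extends to submodular constraints.

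**Key words:** resource allocation; constraint relaxation; divide and conquer; lower bounds; submodular constraints

## 1. Introduction

Production plans with storage limits and voyages with time windows both restrict the cumulative use of a resource. Write $[n]=\{1,\dots,n\}$, $x(S)=\sum_{i\in S}x_i$, and $X_k=x([k])$. The discrete resource allocation problem with nested bound constraints, DRAP-NC, is

$$
\min\Big\{\sum_{i=1}^n f_i(x_i)\ :\ X_n=B,\quad a_k\le X_k\le b_k\ \ (k\in[n-1]),\quad 0\le x\le d,\quad x\in\mathbb Z^n\Big\},
$$

where each $f_i$ is convex and all bounds are integers. Without the nested constraints it is the simple problem DRAP.

The algorithm DCA of Wu et al. (2021) solves DRAP, fixes a most violated nested bound at equality, and recurses on both sides. It is fast in their experiments. They also give an instance, with $B=2n^2+n$, on which its subproblems have $\Theta(n^2)$ variables in total. We call this total the *load*.

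That instance defeats one splitting rule. A better algorithm might split in many places, tighten variable bounds, regroup activities, or keep a few nested constraints. We cover all these options by studying *relaxation algorithms of order $m$*. Such an algorithm learns about the costs only by solving subproblems that have at most $m$ nested constraints and do not cut off the optimal solution. Our contributions are as follows.

1. For orders 0 and 1, the best worst-case load is $\Theta(n\Phi)$, where
$$\Phi=\min\big\{n,\sqrt{n\ln(1+B^2/n)}\big\}.$$
The lower bound needs only linear costs. If the $d_i$ are bounded by a constant, as in the benchmarks of Wu et al. (2021), the best worst-case load is $\Theta(n^{3/2})$.
2. For every fixed order $m\ge2$, the best worst-case load is $\Theta(n\Psi)$, where
$$\Psi=\min\{n,\log_2B\}.$$
Thus one kept constraint gains only a constant factor. A second makes the load nearly linear when $B$ is polynomial in $n$, and any fixed number of further constraints again gains only a constant factor. When $B$ is unrestricted, no fixed order improves on the quadratic load of DCA.
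3. With tightened variable bounds, the Fujishige–Groenevelt decomposition algorithm has recursion depth $O(\Phi)$ for all separable convex costs and all integer submodular constraints on nonnegative allocations.

These are bounds for a class of algorithms. They are not lower bounds for DRAP-NC itself, and we do not claim a faster running time than the best methods outside the class.

Section 2 reviews earlier work. Section 3 gives the model, the main theorems, and two algorithms. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

## 2. Literature review

DRAP can be solved in $O(n\log(2+B/n))$ time (Frederickson and Johnson 1982, Hochbaum 1994). For DRAP-NC, the algorithm MDA of Vidal et al. (2019) takes $O(n\log n\log B)$ time and has load $O(n\log n)$. MDA is not a relaxation algorithm, because it tries values of the prefix sums that the optimal solution need not take. Our results show that a method of fixed order must do something of this kind to reach load $O(n\log n)$ for all $B$.

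Splitting at the largest violation was used by van der Klauw et al. (2017) for continuous variables and by Wu et al. (2021) for integer variables. Schoot Uiterkamp et al. (2020) survey these methods and regard their quadratic worst case as pathological. In a random model with upper bounds only, Vidal et al. (2016) showed that the expected number of active constraints is logarithmic. We know of no earlier lower bound that covers all splitting rules.

Wu et al. (2021) ask whether their framework extends to submodular constraints. The decomposition algorithm of Fujishige (1980) and Groenevelt (1991) is such an extension. It splits along a most violated set and uses the relaxed solution as a one-sided bound in each part. Algorithm 1 below is that scheme with an added tightening step. For balanced flows, a quadratic special case, Tarjan et al. (2006) gave a divide-and-conquer method that needs logarithmically many maximum flow computations. For general convex costs we know of no earlier depth bound that is sublinear in $n$ when $B\ge n$.

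Several tools are borrowed. Proposition 1 is a standard exchange property (see Fujishige 2005). Proposition 2 is a local form of the exchange argument in Theorem 2 of Wu et al. (2021). The clipping recursions in Section 3.1 are familiar from total variation minimization (Johnson 2013, Kolmogorov et al. 2016). The halving of a tolerance in Algorithm 2 follows the scaling idea of Hochbaum (1994).

## 3. Relaxation algorithms

All instances are assumed feasible. Ties between marginal costs $f_i(t)-f_i(t-1)$ of different activities are broken by index. By Proposition 1 below, every problem we consider then has a unique optimal solution. That of DRAP-NC is denoted by $x^*$. The costs in our lower bounds have no such ties.

**Definition 1.** A *query of order $m$* has integer data and consists of

- a set $I\subseteq[n]$ and an equation $x(I)=R$;
- variable bounds $l_i\le x_i\le u_i$ for $i\in I$, with $0\le l_i\le u_i\le d_i$;
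- at most $m$ constraints of the form $a'\le x(I\cap[p])\le b'$.

Its *answer* is the integer minimizer of $\sum_{i\in I}f_i(x_i)$ under these constraints. The query is a *relaxation* if the restriction of $x^*$ to $I$ is feasible for it.

A *relaxation algorithm of order $m$* reads the constraints of the instance and accesses the costs only through such queries. On every instance it poses only relaxations and returns $x^*$. Its *load* is the sum of $|I|$ over its queries. All other computation is free.

DCA is a relaxation algorithm of order 0 by Theorem 2 of Wu et al. (2021), and its load is at most $n^2$. Let $W_m(n,B)$ be the least worst-case load of an algorithm of order $m$ on instances with $n$ activities and at most $B$ units. Throughout, $n\ge16$ and $B\ge2$.

**Theorem 1.** *Both $W_0(n,B)$ and $W_1(n,B)$ are $\Theta(n\Phi)$. For each fixed $V\ge1$, the least worst-case load of order 0 or 1 over all instances with $n$ activities and $\max_i d_i\le V$ is $\Theta(n^{3/2})$. The lower bounds hold even if the costs are promised to be linear.*

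**Theorem 2.** *For all $m\ge0$, $W_m(n,B)=\Omega(n\Psi/(m+1))$. For all $m\ge2$, $W_m(n,B)=O(n\Psi)$.*

The hard instances do not depend on the algorithm. The lower bounds therefore also hold for randomized algorithms that satisfy Definition 1 for every outcome of their random choices.

We defer the proofs to Sections 4 and 5. Let $\boldsymbol e^p$ be the $p$th unit vector, and call the addition of $\boldsymbol e^p-\boldsymbol e^q$ a *transfer* from $q$ to $p$.

**Proposition 1.** *Consider DRAP-NC or any feasible query.*

*(a) A feasible solution that no feasible transfer improves is the unique optimal solution.*

*(b) Suppose that $f_i(x)=c_ix$ with distinct slopes. Then for every $\theta$, the optimal solution minimizes the total given to the activities with $c_i>\theta$.*

*Proof.* Let $x\ne x'$ be feasible. List the positions of the surplus units of $x'$ over $x$ as $p_1\le\dots\le p_h$, and those of the missing units as $q_1\le\dots\le q_h$. If $p_t\le k<q_t$, then $X'_k-X_k\ge t-(t-1)=1$. If $q_t\le k<p_t$, then $X'_k-X_k\le-1$. Hence every coordinate and every prefix sum of $x+\boldsymbol e^{p_t}-\boldsymbol e^{q_t}$ lies between those of $x$ and $x'$, and this vector is feasible.

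By convexity, the cost of $x'$ minus that of $x$ is at least the sum of the cost changes of these $h$ transfers. None of the changes is zero, which gives (a). If $x'$ gives less than $x$ to the activities with $c_i>\theta$, then $c_{q_t}>\theta\ge c_{p_t}$ for some $t$, so $x$ is not optimal. This gives (b). □

### 3.1. The scanning subroutine

Set $a_0=b_0=0$ and $a_n=b_n=B$. Our algorithms tighten the bounds while maintaining $a_k\le X^*_k\le b_k$. An index $k$ is *fixed* if $a_k=b_k$. The interval $[s,e]$ has indices $s,\dots,e$ and activities $s+1,\dots,e$.

A vector $y$ on the activities of $[s,e]$ is *balanced* if it is optimal for DRAP with its own total, under variable bounds that $x^*$ satisfies. Restrictions of balanced vectors are balanced. Given integers $Y_s,\dots,Y_e$ with $Y_k-Y_{k-1}=y_k$, put

$$\alpha_k=a_k-Y_k,\qquad \Delta_k=X^*_k-Y_k,\qquad \beta_k=b_k-Y_k .$$

Thus $\alpha\le\Delta\le\beta$, and the algorithm knows $\alpha$ and $\beta$. The *mirror image* of a statement replaces $(\alpha,\Delta,\beta)$ by $(-\beta,-\Delta,-\alpha)$.

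**Proposition 2.** *Let $y$ be balanced on $[s,e]$. If $\Delta_{p-1}>\Delta_p=\dots=\Delta_{q-1}<\Delta_q$, then $\Delta_k=\beta_k$ for some $k$ with $p\le k<q$. The mirror image also holds. Consequently, for $s\le i\le k\le j\le e$,*

$$\min\{\Delta_i,\Delta_j,\beta_i,\dots,\beta_j\}\le\Delta_k\le\max\{\Delta_i,\Delta_j,\alpha_i,\dots,\alpha_j\}.\tag{1}$$

*Proof.* We have $x^*_p<y_p$ and $x^*_q>y_q$. The transfer from $p$ to $q$ keeps $y$ within its variable bounds, so it raises the cost of $y$. By convexity, the transfer from $q$ to $p$ lowers the cost of $x^*$. That transfer respects the variable bounds, so it must violate an original upper bound at some $k$ with $p\le k<q$. The current $b_k$ lies between $X_k^*$ and the original bound, so $\Delta_k=\beta_k$. The mirror image is proved in the same way.

For (1), apply these statements to a minimum or maximum of $\Delta$ on $[i,j]$ that is attained at neither end. □

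Let $\pi_k$ be the projection onto $[\alpha_k,\beta_k]$. The subroutine SCAN$(s,e)$ computes four sequences:

$$
\begin{aligned}
P^-_s&=\alpha_s, & P^+_s&=\beta_s, & P^\pm_k&=\pi_k(P^\pm_{k-1}),\\
Q^-_e&=\alpha_e, & Q^+_e&=\beta_e, & Q^\pm_k&=\pi_k(Q^\pm_{k+1}).
\end{aligned}
$$

An index $k$ is *pinned* if its four values agree. Every fixed index is pinned. The subroutine finally fixes each pinned index $k$ at $Y_k$ plus the common value. It takes linear time. In the next proposition, $\alpha$ and $\beta$ have their values from before the scan.

**Proposition 3.** *Let $y$ be balanced on $[s,e]$.*

*(a) At a pinned index $k$, the common value is $\Delta_k$.*

*(b) If no index strictly between $i$ and $j$ is pinned, then $\Delta$ has at most three monotone runs on $[i,j]$.*

*(c) If $i$ and $j\ge i+2$ are consecutive pinned indices, then one of the following holds.*

- *The interval is **rising**: $\Delta$ is nondecreasing on it, and $\beta_i=\Delta_i<\Delta_j=\alpha_j$.*
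- *The interval is **falling**: the mirror image holds.*

*Proof.* (a) Let $i\le k$ be the last index with $P^-_i=\alpha_i$. The sequence $P^-$ can increase only by landing on $\alpha$, so it is nonincreasing on $[i,k]$. Hence $\alpha_i$ and $\beta_i,\dots,\beta_k$ are all at least $P_k^-$. Choose $j\ge k$ in the same way for $Q^-$. Then (1) gives $\Delta_k\ge\min\{P^-_k,Q^-_k\}$. Symmetrically, $\Delta_k\le\max\{P^+_k,Q^+_k\}$.

(b) Cut $\Delta$ on $[i,j]$ into alternating monotone runs. By Proposition 2 we can choose the turning points so that $\Delta=\beta$ at valleys and $\Delta=\alpha$ at peaks.

Let $k$ be a valley, and suppose that each of its two runs has a peak or a pinned index at its other end. At those ends, $P^-\ge\Delta$ and $Q^-\ge\Delta$. Since $\pi_t$ is monotone and $\pi_t(\Delta_t)=\Delta_t$, the first inequality propagates to $k$ from the left and the second from the right. Thus $P^-_k=Q^-_k=\beta_k$. As $P^-\le P^+\le\beta$ and $Q^-\le Q^+\le\beta$, the index $k$ is pinned. The mirror argument applies to peaks. If there were three consecutive turning points, the middle one would therefore be pinned.

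(c) The argument for (b) now shows that there is no turning point. Suppose that $\Delta$ is nondecreasing. On $[i,j]$ we have $P^-=P^+=:P$ and $Q^-=Q^+=:Q$, and propagation gives $P\le\Delta\le Q$. Hence $P<Q$ at the interior indices.

Since $\Delta_i\le\Delta_{i+1}\le\beta_{i+1}$, we have $P_{i+1}\ge\Delta_i=Q_i$. So $Q_{i+1}>Q_i$, which forces $Q_i=\beta_i$. Symmetrically, $P_j=\alpha_j$. Finally, a constant $\Delta$ would give $P=Q$ throughout, so $\Delta_i<\Delta_j$. □

### 3.2. An algorithm of order 0

Algorithm 1 starts with $l=0$ and $u=d$ and calls SPLIT$(0,n)$.

**Algorithm 1**

```
1: function SPLIT(s,e)                      ▷ s and e are fixed
2:   Replace each l_k and u_k on [s,e] by the least and the greatest
     value that x_k can take under the current bounds.
3:   Solve DRAP on [s,e] with total a_e − a_s and bounds l, u.
     Let y be the answer and let Y_s = a_s.
4:   SCAN(s,e)
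5:   for all consecutive pinned indices i, j with j ≥ i+2 do
6:     if Δ_i < Δ_j then l ← y on [i,j] else u ← y on [i,j]
7:     SPLIT(i,j)
```

By Proposition 3, $x^*$ satisfies every updated bound, so every query is a relaxation. Since $\Delta_s=\Delta_e=0$, part (c) shows that each recursive call is on a proper subinterval. The algorithm thus ends with all indices fixed.

Line 2 takes linear time. The values of $X_k$ reachable from $s$ form an integer interval $A_k$, and those from which $e$ is reachable form an integer interval $A'_k$. Two passes compute these intervals, and the possible values of $x_k$ are the integers in $[l_k,u_k]\cap(A'_k-A_{k-1})$.

### 3.3. An algorithm of order 2

A *block* is an interval between consecutive fixed indices. Algorithm 2 runs in phases with $\eta=B/2,B/4,\dots$, ending with the first value below $1/2$. In each phase it calls REFINE$(s_0,e_0)$ for every block $[s_0,e_0]$ present at the start of the phase. The two kept constraints let it treat a prefix sum known to within $\eta$ almost as if it were fixed.

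**Algorithm 2**

```
1: function REFINE(s,e)         ▷ b_s − a_s ≤ η and b_e − a_e ≤ η
2:   Solve the relaxation on [s0,e0] with bounds 0 ≤ x ≤ d that keeps
     the current nested bounds at s and e only.
     Let y be the answer and let Y_{s0} = a_{s0}.
3:   v ← the maximum of max{α_k, −β_k} over s ≤ k ≤ e
4:   if v ≤ 2η then SCAN(s,e); return
5:   Choose an index K attaining v. Assume β_K = −v; otherwise use
     the mirror image of lines 6–8.
6:   i', j' ← the nearest indices left and right of K with α > η − v
7:   i, j ← the first and last index strictly between i' and j'
            with β ≤ η − v
8:   For i ≤ k ≤ j, tighten a_k, b_k to impose −v ≤ Δ_k ≤ ⌊η⌋ − v.
9:   SCAN(i,j); REFINE(s,i); REFINE(j,e)
```

An interval scanned in line 4 or line 9 is called *settled*. The output consists of the vectors $y$ on the settled intervals of the last phase. Section 5.2 proves correctness.

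## 4. Proofs of the lower bounds

Both proofs use the same observation. A query must be a relaxation for every cost function that is consistent with the earlier answers.

### 4.1. An instance for orders 0 and 1

**Proposition 4.** *Let $h,w$ be positive integers with $16h^2w\le n$. There is an instance with linear costs, $2h(2^w-1)$ units, and all $d_i=2^{w-1}$, on which every relaxation algorithm of order 1 for linear costs poses at least $hw$ queries with $|I|\ge n/2$.*

*Proof.* Let $T=hw$, $g_j=2^{\lfloor(T-j)/h\rfloor}$ for $j\in[T]$, and $\sigma_t=\sum_{j>t}g_j$. Each of $2^{w-1},\dots,2,1$ occurs $h$ times among the $g_j$, so

$$\sigma_t\le2h\,g_{t+1}\qquad(0\le t<T).\tag{2}$$

Divide the activities, from left to right, into groups

$$G_1,\dots,G_T,\ C,\ H_T,\dots,H_1,\qquad |G_j|=|H_j|=4h .$$

Then $|C|\ge n/2\ge8hT$. Allocate $2\sigma_0$ units, with all $d_i=g_1$, subject to

$$x(G_1\cup\dots\cup G_j)\le\sigma_0-\sigma_j,\qquad x(H_1\cup\dots\cup H_j)\le\sigma_0-\sigma_j\qquad(j\in[T]).\tag{3}$$

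The first family gives nested upper bounds, and the second gives nested lower bounds.

Let $U_t=C\cup\bigcup_{j>t}(G_j\cup H_j)$. Choose distinct slopes $c^0$ such that, for every $t$, each activity in $U_t$ costs more than each activity outside it. By Proposition 1(b), the optimal solution $x^*$ for $c^0$ has $x^*(U_t)=2\sigma_t$. So all of (3) is tight at $x^*$.

*Consistent costs.* Let $\mathcal C_t$ be the set of vectors of distinct slopes that agree with $c^0$ outside $U_t$ and are larger on $U_t$ than anywhere outside it. Then $c^0\in\mathcal C_{t+1}\subseteq\mathcal C_t$. Let $F_t$ be the set of feasible solutions that agree with $x^*$ outside $U_t$.

By Proposition 1(b), the optimal solution for any $c\in\mathcal C_t$ lies in $F_t$. Conversely, each vertex of the convex hull of $F_t$ is the unique minimizer over $F_t$ for some distinct slopes on $U_t$. Adding a large constant to these slopes does not change the minimizer. Hence each vertex is optimal for some $c\in\mathcal C_t$.

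For $t<T$, the set $F_t$ has two further properties.

- (i) For $i\in U_t$ and $z\in C\setminus\{i\}$, there is $x\in F_t$ with $x_i=0$ and $x+\boldsymbol e^i-\boldsymbol e^z\in F_t$. To obtain it, spread the $2\sigma_t\le2Tg_1$ remaining units over $C\setminus\{i\}$, with at least one on $z$.
- (ii) For $i\in G_{t+1}\cup H_{t+1}$, some $x\in F_t$ has $x_i=g_{t+1}$. The other remaining units go to $C$.

*The run on $c^0$.* We keep a counter $t$, initially 0, such that all answers so far are the same for every $c\in\mathcal C_t$. While $t<T$, the algorithm cannot stop, because the convex hull of $F_t$ has more than one vertex. Its next query must admit every vertex, and hence every point of $F_t$.

By (i) and the equation $x(I)=R$, either $I\cap U_t=\emptyset$ or $U_t\subseteq I$. In the first case the answer is the same for all $c\in\mathcal C_t$, and we leave $t$ unchanged.

In the second case, (i) gives $l=0$ on $U_t$, and (ii) gives $u\ge g_{t+1}$ on $G_{t+1}\cup H_{t+1}$. Let $y$ be the answer for any $c\in\mathcal C_{t+1}$. The query admits $x^*$, so Proposition 1(b) and (2) give

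$$y(U_t)\le2\sigma_t\le4h\,g_{t+1}.$$

Suppose that $y_q>0$ for some $q\in U_{t+1}$. The group $G_{t+1}$ lies to the left of $q$, and $H_{t+1}$ lies to its right. So one of these groups lies entirely on the same side of the single kept constraint as $q$. Every activity in that group is at its upper bound, since otherwise a transfer from $q$ would improve $y$. Then $y(U_t)\ge4hg_{t+1}+1$, a contradiction.

Thus $y$ vanishes on $U_{t+1}$, and so it is the same for all $c\in\mathcal C_{t+1}$. We increase $t$ by one. The counter must reach $T$, and each increase uses a query with $C\subseteq I$. □

*Proof of the lower bounds in Theorem 1.* If $B\le\sqrt n$, take $w=1$ and $h=\lfloor\min\{B/2,\sqrt n/4\}\rfloor$. The instance has at most $B$ units, and $hw\ge B/8\ge\Phi/8$.

If $B>\sqrt n$, take

$$w=\min\{\lfloor\log_2(2B/\sqrt n)\rfloor,\lfloor n/16\rfloor\},\qquad h=\big\lfloor\sqrt{n/(16w)}\big\rfloor .$$

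The instance has at most $2h2^w\le B$ units, and $hw\ge\sqrt{nw}/8=\Omega(\Phi)$.

Finally, $w=1$ and $h=\lfloor\sqrt n/4\rfloor$ give load $\Omega(n^{3/2})$ with all $d_i=1$. □

### 4.2. An instance for every order

**Proposition 5.** *Let $T$ be a positive integer with $4T\le n$. There is an instance with $(4^T-1)/3$ units on which every relaxation algorithm of order $m$ for convex costs poses at least $T/(2m+1)$ queries with $|I|\ge n/2$.*

*Proof.* For $j\in[T]$ let $G_j=\{2j-1,2j\}$ and $g_j=4^{T-j}$. Let $C=[n]\setminus[2T]$ and $\sigma_j=\sum_{t>j}g_t$. Then $\sigma_j<g_j/3$ and $\sigma_{j-1}<4g_j/3$.

Allocate $\sigma_0$ units, with $d_i=\sigma_0$ and $f_i(x)=ix$, subject to $X_{2j}\le\sigma_0-\sigma_j$ for $j\in[T]$. The optimal solution has $x^*_{2j-1}=g_j$ and is zero elsewhere. By Proposition 1(b), every answer $y$ satisfies

$$y(I\setminus[2j])\le\sigma_j\qquad(0\le j\le T).\tag{4}$$

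Call a group *fresh* if all answers so far have given it nothing. Let $G_j$ be fresh. We describe two ways to raise the costs without changing the cost of any earlier answer. Both leave those answers optimal, so the next query must admit the new optimal solutions.

First, raise the slope of activity $2j-1$ to $2j+\frac12$. The optimal solution then moves $g_j$ units from $2j-1$ to $2j$. So the algorithm cannot stop yet. Moreover, if the next query meets $G_j$, then $G_j\subseteq I$, with $l=0$ and $u\ge g_j$ on $G_j$.

Second, choose $z\in C$, and raise the slope of activity $i$ to $n+i$

- on its whole domain, if $i\in G_j\cup(C\setminus\{z\})$;
- beyond the first $\sigma_{t-1}$ units, if $i\in G_t$ with $t>j$.

These costs are convex. By (4) and freshness, they agree with the old costs on all earlier answers.

Define $x^z$ to equal $x^*$ on the groups before $G_j$, and to give $\sigma_{t-1}$ units to each activity of $G_t$ for $t>j$. These later groups receive at most $\frac83\sigma_j<g_j$ units in total. The positive remainder goes to $z$.

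The vector $x^z$ is feasible. Its units have marginal cost at most $z$, so an improving transfer would have to move a unit into some $G_t$ with $t<j$ from a later position. The tight bound at $2t$ forbids this. By Proposition 1(a), $x^z$ is optimal for the raised costs.

The next query therefore satisfies $x^z(I)=x^*(I)$ for all $z\in C$. Comparing different $z$ shows that $C\subseteq I$ or $C\cap I=\emptyset$. If $G_j\subseteq I$ and $C\cap I=\emptyset$, then $x^z(I)-x^*(I)\le\frac83\sigma_j-g_j<0$, which is impossible. So every query that meets a fresh group contains $C$.

It remains to show that one answer is positive on at most $2m+1$ fresh groups. The kept constraints cut $I$ into at most $m+1$ segments and cut through at most $m$ groups. Suppose that one segment contains fresh groups $G_j$ and $G_t$, with $j<t$ and $y(G_t)>0$. Both activities of $G_j$ must then be at their upper bounds. This gives $y(G_j)\ge2g_j>\sigma_{j-1}$, contrary to (4). Hence each segment contributes at most one group. □

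Taking $T=\min\{\lfloor n/4\rfloor,\lfloor\log_4(3B+1)\rfloor\}$ proves the lower bound in Theorem 2.

## 5. Complexity of Algorithms 1 and 2

### 5.1. Algorithm 1

Let $V=\max_id_i$. For a call with activity set $N$, define two slacks using the bounds after line 2:

$$r^+(N)=x^*(N)-l(N),\qquad r^-(N)=u(N)-x^*(N).$$

Neither slack increases from a call to its child. The next proposition says that a split that removes few activities removes a large fraction of one slack.

**Proposition 6.** *Let $J$ be the activity set of a rising child of $N$, and let $k=|N\setminus J|$. Then*

$$r^+(J)\le(1-1/k)\,r^+(N)\qquad\text{and}\qquad r^+(J)\le\min\{B,kV\}.$$

*For a falling child, the same holds for $r^-$.*

*Proof.* Let $S=N\setminus J$, and let the child be the rising interval $[i,j]$. By Proposition 3(c), every solution $x$ that is feasible in line 2 satisfies $x(J)\ge a_j-b_i=x^*(J)$. Hence $x(S)\le x^*(S)$.

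Put $g=x^*(S)-l(S)$. Each $u_t$ is attained by a feasible solution, so $u_t-l_t\le g$ for $t\in S$. Line 6 now gives

$$r^+(J)\le x^*(J)-y(J)=y(S)-x^*(S)\le u(S)-l(S)-g\le(k-1)g .$$

Also $r^+(J)\le r^+(N)-g$. Adding $k-1$ times this inequality to the previous one gives the first claim. The second follows from $x^*(J)\le B$ and $y(S)\le kV$.

For a falling child, every feasible solution has $x(S)\ge x^*(S)$. Put $g=u(S)-x^*(S)$, so that again $u_t-l_t\le g$ on $S$. Then

$$r^-(J)\le y(J)-x^*(J)=x^*(S)-y(S)\le(k-1)g,$$

and $r^-(J)\le r^-(N)-g$. The claims follow as before. □

**Proposition 7.** *The recursion depth of Algorithm 1 is $O(\Phi)$ and also $O(\sqrt{n\log(2V)})$. Its running time is $O(n\Phi\log(2+B/n))$.*

*Proof.* Take a path from the root and discard its last step. Every call on the remaining path has a child. Both of its slacks are therefore positive, since otherwise line 3 would return $x^*$.

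Let the path have $\tau$ rising steps. Suppose that the $t$th removes $k_t$ activities and leaves slack $r^+=r_t$. By Proposition 6,

$$r_t\le(1-1/k_t)\,r_{t-1}\ \ (t\ge2),\qquad r_t\le\min\{B,k_tV\},\qquad\sum_tk_t\le n .$$

The $r_t$ are strictly decreasing positive integers, so $\tau\le\min\{n,B\}$.

Put $M=\max\{\sqrt n,\min\{B,V\sqrt n\}\}$. At most $\sqrt n$ steps have $r_t\le\sqrt n$. A step with $r_t>M$ has $k_t>\sqrt n$, so there are at most $\sqrt n$ of these too.

The other steps are consecutive. With the first of them left out, they satisfy $\sum1/k_t\le\ln(M/\sqrt n)$. By the Cauchy–Schwarz inequality, their number is at most $(\sum k_t\sum1/k_t)^{1/2}$. Altogether,

$$\tau\le\min\Big\{n,\ B,\ 1+2\sqrt n+\sqrt{n\ln(M/\sqrt n)}\Big\}.$$

The same bound holds for the falling steps. It is $O(\sqrt{n\log(2V)})$. It is also $O(\Phi)$: use the second term when $B\le\sqrt n$, and the other two otherwise.

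The calls on one level have disjoint activity sets and totals that sum to at most $B$. By concavity of the logarithm, their DRAP subproblems take $O(n\log(2+B/n))$ time together, as in Proposition 4 of Wu et al. (2021). All other work on a level takes $O(n)$ time. □

Each level has load at most $n$, and $W_1\le W_0$. This completes the proof of Theorem 1.

### 5.2. Algorithm 2

**Proposition 8.** *Algorithm 2 is a relaxation algorithm of order 2, and its load is $O(n\log B)$.*

*Proof.* *Correctness.* In a call REFINE$(s,e)$, the vector $y$ is balanced on $[s,e]$, because transfers inside this interval do not affect the kept constraints. Those constraints give $-\eta\le\alpha_k\le\Delta_k\le\beta_k\le\eta$ for $k\in\{s,e\}$. If line 4 applies, then (1) gives $|\Delta|\le2\eta$ on $[s,e]$.

Otherwise, suppose that $\beta_K=-v$, and call $K$ an *upper split*. The mirror case is a *lower split*. Since $-\eta>\eta-v$, the indices in line 6 exist, and

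$$s\le i'<i\le K\le j<j'\le e .$$

By (1) on $[s,e]$ we have $\Delta\ge-v$. By (1) on $[i,j]$ we have $\Delta\le\eta-v$ there. So line 8 is valid. It fixes $K$ and establishes the precondition of both recursive calls. The scans are valid by Proposition 3(a). Hence all queries are relaxations.

The settled intervals of a phase partition the activities. On each of them, the corresponding $\Delta$ varies within a range of length at most $4\eta$. When $\eta<1/2$, the bounds above and integrality make $\Delta$ constant on each settled interval, so $y=x^*$ there.

*An invariant.* At the start of a phase, each block can be cut into at most three intervals, each carrying a balanced vector $z$ with $\sum_k|x^*_k-z_k|\le24\eta$ over its activities. Here and below, balance refers to the bounds $0\le x\le d$.

In the first phase we take $z=0$. In any phase, the intervals settled in line 4 alternate with those settled in line 9, and each of the latter contains a fixed index. So a new block meets at most three settled intervals. It has no pinned index in its interior. By Proposition 3(b), $\Delta$ has at most three monotone runs on each intersection. The variation of $\Delta$ there equals $\sum_k|x^*_k-y_k|$ and is at most $12\eta$. This is the invariant for $\eta/2$.

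*Counting splits.* Fix a phase and one of its initial blocks. For an upper split $K$, use the notation of the call that produced it, with $\alpha$ and $\beta$ as in line 3. Let $p<K<q$ be the nearest indices with $\Delta>\eta-v$. They exist and lie in $[i',j']$, because $\Delta\ge\alpha$. Call $[p,q]$ the *witness* of $K$. Since $\Delta_K=-v$,

$$\sum_{k=p+1}^{K}(y_k-x^*_k)>\eta\qquad\text{and}\qquad\sum_{k=K+1}^{q}(x^*_k-y_k)>\eta.\tag{5}$$

Any two balanced vectors $y$ and $z$ on the same interval satisfy $y\le z$ or $y\ge z$. Otherwise some transfer moves $y$ toward $z$, and its reverse moves $z$ toward $y$. By convexity and tie-breaking, one of the two would be improving.

It follows from (5) that $\sum_{k=p+1}^q|x^*_k-z_k|>\eta$ for *every* balanced $z$ on $[p,q]$. Each interval of the invariant therefore contains at most 24 witnesses with disjoint activity sets. At most two more can cross the boundaries between these intervals. So a family of disjoint witnesses has at most 74 members.

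Next, no other upper split $K'$ of this phase lies strictly between $p$ and $q$. Such a split would be interior to $[s,e]$, so it would come from a descendant call and lie outside $[i,j]$. The bound $b_{K'}$ does not change between the two calls, so $\beta_{K'}=\Delta_{K'}\le\eta-v$. This contradicts the choice of $i$ and $j$ in line 7.

Order the upper splits from left to right. The odd-numbered ones then have disjoint witnesses, so there are at most 148 upper splits. The same holds for lower splits. Each split creates two calls, so the block has at most 593 calls in this phase.

A phase thus has load at most $593n$, and there are $\lfloor\log_2B\rfloor+2$ phases. □

Running DCA when $\log_2B>n$, and Algorithm 2 otherwise, completes the proof of Theorem 2.

### 5.3. Submodular constraints

Let the feasible set consist of the integer points of an integral base polyhedron in the nonnegative orthant, with total $B$. For the current feasible set on activities $N$, let $\rho(S)$ be the maximum of $x(S)$.

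The decomposition algorithm with tightening performs lines 2 and 3 of Algorithm 1 on $N$ and stops if $y$ is feasible. Otherwise it chooses any $S$ that maximizes $y(S)-\rho(S)$. It imposes $x(S)=\rho(S)$, together with $x\le y$ on $S$ and $x\ge y$ on $N\setminus S$, and recurses on both sets.

**Corollary 1.** *This algorithm returns $x^*$ and has recursion depth $O(\Phi)$.*

*Proof.* We use three standard facts (Fujishige 2005).

- The sets that are tight at a base are closed under union and intersection.
- The face $x(S)=\rho(S)$ is a product of base polyhedra on $S$ and $N\setminus S$.
- A nonempty intersection with an integer box is again an integral base polyhedron.

Correctness is due to Groenevelt (1991), and we recall the argument. Let $A=\{p:y_p>x^*_p\}$ and $D=\{q:y_q<x^*_q\}$. As in Proposition 2, a transfer from $q\in D$ to $p\in A$ would improve $x^*$, so some set tight at $x^*$ contains $p$ but not $q$. Hence some tight set contains $A$ and avoids $D$. That set attains equality throughout

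$$y(S)-\rho(S)\le y(S)-x^*(S)\le y(A)-x^*(A).$$

So every maximizer $S$ is tight at $x^*$, contains $A$, and avoids $D$.

Thus $x^*$ minimizes the total on $N\setminus S$ and satisfies $x^*\ge y$ there. It maximizes the total on $S$ and satisfies $x^*\le y$ there. These are the only properties of rising and falling children used in Proposition 6, so the count in Proposition 7 applies. □

## 6. Conclusions and future work

We have determined the best worst-case load of relaxation algorithms of every fixed order. If $B\ge n$ is polynomial in $n$, algorithms that drop all nested constraints, as DCA does, can reach load $\Theta(n^{3/2}\sqrt{\log n})$ and no less. Keeping two constraints lowers this to $\Theta(n\log n)$. If $B$ is exponential in $n$, the quadratic load of DCA is optimal for every fixed order.

Two questions remain. Theorem 2 leaves a gap of a factor $m$ when the order grows with $n$. Our results also concern the worst case only, and experiments would be needed to tell whether Algorithms 1 and 2 retain the speed of DCA on typical instances.
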